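# Rescaled Approximation Ratios and the Worst-Case Throughput of Tunable Scheduling Algorithms in Time-varying Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lotfinezhad, Liang and Sousa bound the throughput of a sub-optimal max-weight algorithm by the share of the optimal backlog-rate product that its outdated schedules still collect. We ask what a given algorithm really guarantees. Our algorithms see only backlog-rate products, up to a common scale, and idle when these all vanish. Our channels are finite Markov chains, possibly correlated across links, whose rates keep at least a fraction $\rho$ of their value per slot in conditional mean. For a fixed search-time $n$, we show that a fraction $c_n\sigma_n$ of the capacity region is always supported. Here $c_n$ is an explicit function of $\rho$, and $\sigma_n$ is the approximation ratio of the algorithm under the best rescaling of the links. This fraction is exact in the worst case. Above it, some channel makes the queues transient for a class of combinatorial algorithms, and destroys exponential stability for every continuous algorithm. For combinatorial algorithms on symmetric networks, we also find the exact limit of all policies that tune the search-time slowly. Greedy scheduling on a connected triangle-free conflict graph has $\sigma=1/\lambda$, where $\lambda$ is the spectral radius. On a star with $K$ leaves and fixed $\rho$, tuning a simple algorithm by its backlog-rate product can fail at a fraction $O(\log K/K)$ of capacity, while a fixed search-time guarantees $\rho/\sqrt K$.

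## I. Introduction

Max-weight scheduling supports every arrival rate inside the capacity region of a wireless network [2]–[4]. Its optimization problem is often too hard to solve exactly, so the scheduler calls a sub-optimal algorithm. That algorithm needs time, and the channel moves while it runs. Lotfinezhad, Liang and Sousa [1] modeled both effects. They proposed a Dynamic Control Policy (DCP) that tunes the search-time to maximize the average backlog-rate product, and proved that it supports a fraction $\theta_\infty$ of the capacity region.

This is a sufficient condition, and [1] shows that it is tight for certain symmetric two-user networks. It remains unclear whether the backlog-rate product is the right measure of a given algorithm. The answer matters for design, because DCP selects the search-time by this measure.

We therefore fix the algorithm and the persistence of the channel, and ask for the largest fraction of capacity that is supported on every such channel. We consider algorithms that depend only on the max-weight instance and idle on the zero instance. Their guarantee turns out to be the approximation ratio that they *would* have if the weight of each link were first divided by the best possible constant, discounted for outdated information. With a fixed search-time, no such division has to be carried out, because the queues settle at levels that have the same effect. We prove matching converses for two classes of algorithms: transience for combinatorial algorithms, and loss of exponential stability for continuous ones.

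This shows when the measure in [1] is the right one. For combinatorial algorithms on networks whose links are all equivalent under symmetry, rescaling does not help, and no slowly tuning policy can guarantee more than the worst-case value of $\theta_\infty$. Without symmetry, the measure can be wrong by a factor polynomial in the network size, and DCP can lose such a factor against a static policy. We know of no earlier exact characterization of this kind for general classes of sub-optimal algorithms.

Section II discusses earlier work. Sections III and IV describe the network, the algorithms and the policies. Section V states and discusses the main theorems, Section VI gives two case studies, and Section VII concludes. The proofs are in the appendices.

## II. Related Work

An algorithm with approximation ratio $g$ supports a fraction $g$ of the capacity region [5]. Extensions account for channel memory [6] and for search-time [1]. Max-weight scheduling is also known to stay throughput-optimal when the links carry fixed positive weights [4]. The sufficiency half of our result combines these ideas. The main point is that, in the worst case over channels, nothing more can be guaranteed.

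Sharper results exist for greedy scheduling on static channels. Dimakis and Walrand [7] introduced local pooling, and showed that random arrivals can give stability even where that condition fails. Joo, Lin and Shroff [8] introduced the local pooling factor, which Li, Boyaci and Xia [9] described through a dual program with link weights. Sridharan and Koksal [11] studied a modified greedy scheduler under fading.

Apart from [1], the closest work is that of Reddy, Sanghavi and Shakkottai [10]. For greedy scheduling and a given fading law, they define a fading local pooling factor. They prove that it is achievable with i.i.d. inputs and cannot be exceeded with adversarial ones. Their bound valid for all fading laws is the reciprocal of the interference degree. For ON/OFF channels, the lower bound in our Theorem 3 can also be extracted from their dual program. Our results cover general algorithms with search-time, identify the worst case over fading laws, and obtain instability with i.i.d. arrivals independent of the channel. For the three-link path, the explicit bounds in [10] are $1/2$ and $4/5$. The worst-case value is $1/\sqrt2$.

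Rescaling weights before a greedy pass is a standard device in approximation algorithms [12], [13]. Our main theorem resembles the exactness of diagonal scalings for time-varying uncertainty in robust control [14], [15]. The idea of trapping the backlog in a narrow cone comes from the tightness proof in [1], and the exponential drift bound is Hajek's [16].

## III. Network Model

Throughout, $\|\cdot\|$ is the maximum norm and $\mathbf 1$ is the all-ones vector. Vector inequalities are coordinatewise, and $y>0$ means that every coordinate is positive.

### A. Queueing

There are $N$ single-hop links and a finite set $\mathcal I$ of schedules, one of which is *idle*. We identify a channel state $s$ with its table of rates. Thus $s(I)\in\mathbb R_+^N$ is the rate vector under schedule $I$, and it is zero for the idle schedule. Row $i$ of the table lists the rates of link $i$. For $z\in\mathbb R_+^N$, the table $z\circ s$ is obtained by multiplying row $i$ by $z_i$. Between vectors, $\circ$ is the coordinatewise product.

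The interference model is a closed set $\mathcal W\ne\{0\}$ of tables such that $z\circ s\in\mathcal W$ whenever $s\in\mathcal W$ and $z\ge0$. For a conflict graph, $\mathcal I$ consists of the independent sets, and a table gives each link an arbitrary nonnegative rate that it receives when scheduled. We then identify the table with its vector of link rates. Models with several power levels or sub-channels also fit the definition.

With channel state $s_t$ and schedule $I_t$, the real-valued backlog evolves as
$$X(t+1)=[X(t)-D(t)]^++A(t),\qquad D(t)=s_t(I_t).$$
The arrival vectors $A(t)\ge0$ are bounded, i.i.d., independent of the channel, and have mean $a$.

### B. Channel State Process

A *channel* is an exogenous, irreducible, aperiodic Markov chain on a finite subset of $\mathcal W$ other than $\{0\}$. Its transition matrix is $P$ and its stationary law is $\pi$. A link whose row vanishes in every state has no traffic and an empty queue, and we delete it from the notation.

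Fix $0<\rho<1$. The channel is *$\rho$-persistent* if, entry by entry,
$$\mathbb E[s_{t+1}\mid s_t]\ge\rho\,s_t. \tag{1}$$
This holds if the chain keeps its state with probability at least $\rho$. It also holds for independent ON/OFF links that stay ON with probability at least $\rho$.

### C. Capacity Region

The capacity region $\Gamma$ consists of the nonnegative vectors dominated by a point of $\sum_s\pi(s)\operatorname{conv}\{s(I):I\in\mathcal I\}$ [3]. For a table $w$ and a vector $u\ge0$, let
$$M(w)=\max_I\mathbf 1\cdot w(I),\qquad h(u)=\sum_s\pi(s)M(u\circ s)=\max_{b\in\Gamma}u\cdot b.$$
Since every remaining link has a positive rate in some state, $h(u)\ge\upsilon\|u\|$ for some $\upsilon>0$.

## IV. Algorithms and Control Policies

### A. Sub-optimal Algorithms

The max-weight problem for backlog $X$ and state $s$ is to maximize $\mathbf 1\cdot w(I)$, where $w=X\circ s\in\mathcal W$. We call $w$ the *instance*. Let $\mathcal N_1$ be a finite set of positive integers, the available search-times.

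**Assumption 1.** Given an instance $w$ and $n\in\mathcal N_1$ slots, the algorithm returns a schedule with law $\mu_n(\cdot\mid w)$, using fresh randomness. This law is unchanged when $w$ is multiplied by a positive scalar. On $w=0$ the output is idle.

This assumption is in force throughout. Define
$$e_n(w)=\sum_I\mu_n(I\mid w)\,w(I)\in\mathbb R_+^N,$$
the expected weight collected on each link. An instance $w$ is *flat* if $\mu_n(\cdot\mid z\circ w)=\mu_n(\cdot\mid w)$ for all $n$ and all $z$ near $\mathbf 1$.

**Definition 1.** The algorithm is *continuous* if each $\mu_n$ is continuous on $\mathcal W\setminus\{0\}$. It is *combinatorial* if the following conditions hold.

- **C1.** For every $w$, the tuple $(e_n(w))_n$ is a convex combination of limits of tuples $(e_n(w^k))_n$ along flat instances $w^k\to w$.
- **C2.** For every nonempty proper set $J$ of links, some instance $w$ has a nonzero row in $J$ although every $e_n(w)$ vanishes on $J$.

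Continuity is the counterpart of the regularity assumption in [1]. Condition C1 says that ties are resolved as they could be after a small perturbation. Condition C2 says that no group of links is free of competition from the rest.

For example, take a connected conflict graph and a deterministic algorithm with positive approximation ratios. Suppose it reads the weights through a fixed finite set of linear comparisons and breaks ties by lexicographic perturbation. Instances without ties are flat, which gives C1. For C2, choose adjacent links $i\in J$ and $j\notin J$. Give $j$ weight one, $i$ a very small weight, and the other links weight zero. The algorithm must schedule $j$, and hence not $i$.

**Definition 2.** The network and algorithm are *symmetric* if a finite group acts on links and schedules with the following properties. It is transitive on links. The induced relabeling of tables preserves $\mathcal W$, maps flat instances to flat instances, and relabels their output laws accordingly.

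### B. Control Policies and Scheduling

We use the first scheduling method of [1]. The *static policy* with search-time $n$ divides time into frames of $n$ slots. At the start $\tau$ of each frame, it hands $X(\tau)\circ s_\tau$ to the algorithm. The output is used throughout the next frame.

A *tuning policy* divides time into *epochs* of $L$ slots, where $L$ is a multiple of every $n\in\mathcal N_1$. At the start of each epoch it chooses a search-time by any causal rule, and runs frames of that length during the epoch. The rule may know the channel law and $a$. The backlog handed to the algorithm may be out of date by a bounded number of slots. We write $\mathcal H_t$ for the history through $X(t)$, $s_t$ and any choice of search-time made at $t$.

A *timetable* is a tuning policy that repeats a fixed cycle of search-times and reads the backlog only at the start of each cycle.

DCP [1] is a tuning policy with $L=N_c$. It works in rounds, each consisting of a test interval of one epoch and an update interval of $N_3$ epochs. The test uses a random candidate search-time, and the update interval uses the incumbent. The *score* of an interval is its time average of $X(t)\cdot D(t)$, divided by the Euclidean norm of its initial backlog.

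If the test score exceeds the preceding update score by more than $\alpha>0$, the candidate becomes the incumbent and $N_3$ is halved, but not below $1$. Otherwise $N_3$ is doubled, up to a cap $L_1$. We take $N_3$ and $L_1$ to be powers of two. Each candidate maximizes the function $\phi(X,\cdot)$ defined below with conditional probability at least a fixed $\delta>0$.

## V. Performance Analysis

### A. Definitions

The network is *exponentially stable* if there is $\gamma>0$ such that $\sup_t\mathbb E\,e^{\gamma\|X(t)\|}<\infty$ from every initial state.

It is *transient* if there is $\epsilon>0$ such that, for all large $R$ and $X(0)=R\mathbf 1$,
$$\mathbb P\big(\|X(t)\|\ge R/4+\epsilon t\text{ for all }t\big)\ge\tfrac12 .$$
A transient network is also unstable in the sense of [1], which requires finite mean hitting times of a bounded set.

### B. Auxiliary Functions

With the backlog held at $x$, the static policy has mean service vector
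$$d_n(x)=\frac1n\sum_{\ell=n}^{2n-1}\sum_{s,s'}\pi(s)P^\ell(s,s')\sum_I\mu_n(I\mid x\circ s)\,s'(I).$$
In this notation, [1] studies $\phi(x,n)=x\cdot d_n(x)/\|x\|_2$ and the factors
$$\theta_n^s=\inf_{x}\frac{x\cdot d_n(x)}{h(x)},\qquad \theta_\infty=\inf_{x}\max_n\frac{x\cdot d_n(x)}{h(x)},$$
with infima over nonzero $x\ge0$. For $y>0$, define
$$c_n=\frac1n\sum_{\ell=n}^{2n-1}\rho^\ell,\qquad g_n(y)=\inf_{w\in\mathcal W\setminus\{0\}}\frac{y\cdot e_n(w)}{M(y\circ w)},\qquad \sigma_n=\sup_{y>0}g_n(y).$$
The ordinary approximation ratio is $g_n=g_n(\mathbf 1)$. More generally, $g_n(y)$ is the approximation ratio of the procedure that divides row $i$ by $y_i$ and then calls the algorithm. We call $\sigma_n$ the *rescaled approximation ratio*.

Finally, with $\nu$ ranging over probability vectors on $\mathcal N_1$, let
$$\theta^*=\sup_{y>0}\ \sup_\nu\ \inf_{w\in\mathcal W\setminus\{0\}}\frac{\sum_n\nu_nc_n\,y\cdot e_n(w)}{M(y\circ w)}. \tag{2}$$

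### C. Main Theorems

**Theorem 1.** Consider the static policy with search-time $n$.

(a) If $\theta<c_n\sigma_n$, the network is exponentially stable for every $\rho$-persistent channel and every $a\in\theta\Gamma$.

(b) Let the algorithm be combinatorial and $\theta>c_n\sigma_n$. There are a reversible $\rho$-persistent channel with at most $N+1$ states and a vector $a\in\theta\Gamma$ such that the network is transient for every arrival law with mean $a$.

(c) Let the algorithm be continuous and $\theta>c_n\sigma_n$. There are a channel of the same kind and an arrival law with mean in $\theta\Gamma$ such that the network is not exponentially stable.

**Theorem 2.**

(a) If $\theta<\theta^*$, there is a cycle of search-times with the following property. On every $\rho$-persistent channel, its timetable is exponentially stable for all $a\in\theta\Gamma$ whenever the epochs are long enough for that channel.

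(b) Suppose the algorithm is combinatorial and the network and algorithm are symmetric. Then $\sigma_n=g_n$ for all $n$, and $\theta^*$ is the infimum of $\theta_\infty$ over $\rho$-persistent channels. For each $\theta>\theta^*$, there are such a channel, a vector $a\in\theta\Gamma$ and a number $L_0$ for which the network is transient under every tuning policy with $L\ge L_0$.

The proofs are given in Appendix A.

### D. Discussion

*1) Why rescaling appears.* An instance on which the algorithm collects little weight may simply favor some links over others. This need not cost throughput, because the neglected queues grow until they are served. Throughput is lost when a mixture of instances underserves all the participating links at once. A vector $y$ is a dual certificate that no such mixture exists. When there is no certificate, the channel can present the mixture.

*2) Tightness of $\theta_\infty$.* By (6) and Lemma 4 below, the infimum of $\theta_n^s$ over $\rho$-persistent channels is $c_ng_n$. The gap between that bound and Theorem 1 is thus the gap between $g_n$ and $\sigma_n$. Theorem 2(b) closes it for all symmetric networks with combinatorial algorithms. In that setting, a timetable has as good a worst-case guarantee as any slow adaptive tuning.

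*3) Algorithms that lose nothing.* A combinatorial algorithm has $\sigma_n=1$ exactly when, for some fixed $y>0$, its output always maximizes $y\cdot w(I)$. Sufficiency is clear. For necessity, take unit vectors $y^k$ with $g_n(y^k)\to1$. A limit point $y$ satisfies $y\cdot e_n(w)\ge M(y\circ w)$ for all $w$, and C2 forces its support to contain every link.

*4) Negligible search-time.* Much of the literature applies the output in the slot where the instance is observed. In that model, Theorem 1 holds with $c_n$ replaced by $1$ and without (1). The proofs use frames of one slot and $\ell=0$. The channel in Lemma 4 is replaced by i.i.d. draws from $p$, with $q=1$.

*5) Scope.* The extremal channels are correlated across links, so Theorem 1(a) need not be tight within the class of independently fading links. The idle convention is used only in the converses. For continuous algorithms we do not claim transience. Without symmetry, we claim only that $\theta^*$ is achievable.

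## VI. Case Studies

The first example is greedy scheduling on a connected conflict graph $G$ with at least two links. The algorithm repeatedly picks a heaviest remaining link of positive weight and removes it together with its neighbors. Ties are broken by any scale-invariant rule. We give it a single search-time and omit the index $n$.

Let $\mathcal S_i$ be the family of independent sets in the closed neighborhood of $i$, and put
$$\Lambda(G,y)=\max_i\max_{S\in\mathcal S_i}\frac{\sum_{j\in S}y_j}{y_i},\qquad \Lambda(G)=\inf_{y>0}\Lambda(G,y).$$
The interference degree is $d_I=\Lambda(G,\mathbf 1)$. Let $\lambda(G)$ be the largest adjacency eigenvalue.

**Theorem 3.**

(a) Greedy scheduling is combinatorial, with $g=1/d_I$ and $\sigma=1/\Lambda(G)$.

(b) We have $\sqrt{d_I}\le\Lambda(G)\le\min\{d_I,\lambda(G)\}$. If $G$ is triangle-free, then $\Lambda(G)=\lambda(G)$.

(c) Suppose links are the edges of a network graph and conflict when they share a node. If that graph contains a cycle of length at least four, then $\Lambda=2$. If it is a tree of diameter $k\ge2$, then $\Lambda=2\cos\frac{\pi}{k+1}$.

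For instance, let $G$ be a tree of maximum degree $\Delta\ge2$. Root it at a leaf and take $y_i=(\Delta-1)^{-\operatorname{depth}(i)/2}$. This gives $\sqrt\Delta\le\Lambda\le2\sqrt{\Delta-1}$. Greedy scheduling is throughput-optimal on such graphs without fading [7], and its approximation ratio is $1/\Delta$. Its worst-case throughput under fading lies between the two, at order $1/\sqrt\Delta$.

The second example is a tunable algorithm on a star. A hub, link $0$, conflicts with $K\ge2$ mutually compatible leaves, and $\mathcal N_1=\{1,\dots,K\}$. In $n$ slots the algorithm finds the $n$ heaviest leaves. On a nonzero instance, it schedules the hub if $w_0$ is at least their total weight, and otherwise schedules all leaves. It is greedy for $n=1$ and exact for $n=K$. More time never lowers the weight of its output.

**Theorem 4.**

(a) This algorithm is combinatorial, with $g_n=n/K$ and $\sigma_n=\sqrt{n/K}$.

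(b) Let $\rho K\ge1$ and
$$\theta_K=\frac{2}{\rho K}\Big(1+\frac{\ln K}{\ln(1/\rho)}\Big).$$
There are a two-state $\rho$-persistent channel and $a\in\theta_K\Gamma$ such that the network is transient under DCP whenever $\alpha$ is small enough, $L_1$ is large enough, and $N_c$ is large enough given $\alpha$ and $L_1$.

By Theorem 1(a), the static policy with $n=1$ supports every fraction below $\rho/\sqrt K$. For fixed $\rho$, this exceeds $\theta_K$ by a factor of order $\sqrt K/\log K$. The parameter regime in (b) is the one in which [1] approaches $\theta_\infty$. Thus the inequality $\theta_\infty\ge\max_n\theta_n^s$ in [1] is correct, but the accompanying statement that DCP's stability region is at least that of every static policy fails in general.

Discontinuity is not the cause. Let the algorithm first multiply $w_0$ by a uniform random factor in $[1,1+1/(4K)]$. It becomes continuous and is unchanged near the instance used in the proof of (b). The lower bound on $\sigma_1$ drops by at most a factor $1+1/(4K)$.

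## VII. Conclusion

For the two classes of algorithms considered here, the worst-case throughput at a fixed search-time is the product of a channel term and the rescaled approximation ratio. For combinatorial algorithms on symmetric networks, this confirms the backlog-rate product as the right worst-case measure. Without symmetry, that product can both understate an algorithm's throughput and mislead a policy that tunes it. The exact limit of adaptive tuning on asymmetric networks is not determined here.

## Appendix A: Proofs of the Theorems

We use the lemmas of Appendix B and the region
$$\mathcal R(r,R)=\{x:\ \|x-v\mathbf 1\|\le rv\text{ for some }v\ge R\}.$$

### Proof of Theorem 1

*Part (a).* Choose $\theta'>\theta$ and $y>0$ with $c_ng_n(y)\ge\theta'$. Divide time into blocks of $L$ slots, with $L$ a multiple of $n$. Consider a block starting at $t_0$, and put $x=X(t_0)$.

Let $\tau$ be the start of any of its frames but the last. Given $\mathcal H_\tau$, the output of the algorithm is independent of the future channel. Iterating (1) therefore gives
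$$\mathbb E\Big[\sum_{\ell=n}^{2n-1}(y\circ X(\tau))\cdot D(\tau+\ell)\,\Big|\,\mathcal H_\tau\Big]\ge nc_n\,y\cdot e_n(X(\tau)\circ s_\tau)\ge n\theta' M(y\circ X(\tau)\circ s_\tau).$$
In the two outer expressions, replacing $X(\tau)$ by $x$ causes an error bounded in terms of $L$. The conditional law of $s_\tau$ given $\mathcal H_{t_0}$ approaches $\pi$ geometrically. Also, $(y\circ x)\cdot a\le\theta h(y\circ x)$. Summing over the frames yields
$$\mathbb E\Big[\sum_{t=t_0}^{t_0+L-1}(y\circ x)\cdot(A(t)-D(t))\,\Big|\,\mathcal H_{t_0}\Big]\le-L(\theta'-\theta)h(y\circ x)+C\|x\|+C_L,$$
where $C$ does not depend on $L$. Since $h(y\circ x)\ge\upsilon\|x\|\min_iy_i$, Lemma 1 applies for large $L$.

*The channel for parts (b) and (c).* Take $w^k,p_k,b^k$ from Lemma 3, and form the channel of Lemma 4. Its capacity region contains $q\sum_kp_kb^k$. For small $\eta$, the two lemmas give $d_n(\mathbf 1)<\theta q\sum_kp_kb^k$ on every undeleted link. Fix such an $\eta$. For a small $\epsilon>0$,
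$$a=d_n(\mathbf 1)+\epsilon\mathbf 1\in\theta\Gamma. \tag{3}$$
We may regard the static policy as a tuning policy with any admissible epoch length $L$. Put $Y_k=X(kL)$.

*Part (b).* All channel states are flat. Take $r$ as in Lemma 6, and take $L\ge2C_0/(r\epsilon)$, with $C_0$ from Lemma 2. For large $R$ and $Y_k\in\mathcal R(r,R)$, the conditional mean of $Y_{k+1}-Y_k$ is within $C_0\le rL\epsilon/2$ of $L\epsilon\mathbf 1$. Lemma 5 applies with $\kappa=L\epsilon$. The backlog changes by a bounded amount within an epoch, so the network is transient.

*Part (c).* Let the arrivals be independent across links, with $A_i(t)$ equally likely to be $0$ or $2a_i$. Given $\gamma>0$, we find an initial state from which $\mathbb E\,e^{\gamma\|X(t)\|}$ is unbounded.

Choose $\beta\in(0,1)$ with $2N\beta^2<\gamma\epsilon/2$. The function $d_n$ is scale-invariant and continuous near $\mathbf 1$, and $a>0$. Hence for some $r\in(0,1/4]$,
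$$|d_n(x)-d_n(\mathbf 1)|\le\beta a\quad\text{coordinatewise for }x\in\mathcal R(r,R).$$

Define a law $\mathbb Q$ by changing only the arrival probabilities. In an epoch with $Y_k\in\mathcal R(r,R)$, the arrivals are conditionally independent and keep their two possible values, but have mean $a+d_n(Y_k)-d_n(\mathbf 1)$. In other epochs they are unchanged.

Fix $L\ge4C_0/(r\epsilon)$. For each state $s$, the map $z\mapsto\mu_n(\cdot\mid z\circ s)$ is uniformly continuous on $\|z-\mathbf 1\|\le2r$. Thus, for large $R$ and $Y_k\in\mathcal R(r,R)$, every output law in the epoch is within total variation $1/L$ of $\mu_n(\cdot\mid Y_k\circ s_\tau)$. Moreover, no service is wasted.

By Lemma 2 and (3), the conditional $\mathbb Q$-mean of $Y_{k+1}-Y_k$ is within $2C_0\le rL\epsilon/2$ of $L\epsilon\mathbf 1$. Start from $R\mathbf 1$ with $R$ large. For each multiple $t$ of $L$, Lemma 5 shows that the event $E_t=\{\|X(t)\|\ge\epsilon t/2\}$ has $\mathbb Q(E_t)\ge1/2$.

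A coin of bias $(1+u)/2$ has relative entropy at most $u^2$ with respect to a fair coin. By the chain rule, the relative entropy of $\mathbb Q$ with respect to $\mathbb P$ up to time $t$ is at most $N\beta^2t$. Data processing gives
$$\mathbb Q(E_t)\ln\frac1{\mathbb P(E_t)}\le N\beta^2t+\ln2 .$$
Therefore $\mathbb P(E_t)\ge\frac14e^{-2N\beta^2t}$, and
$$\mathbb E\,e^{\gamma\|X(t)\|}\ge\tfrac14e^{(\gamma\epsilon/2-2N\beta^2)t}\longrightarrow\infty.\qquad\blacksquare$$

### Proof of Theorem 2

*Part (a).* Choose $\theta'>\theta$, $y>0$ and $\nu$ such that
$$\sum_n\nu_nc_n\,y\cdot e_n(w)\ge\theta'M(y\circ w)\quad\text{for all }w. \tag{4}$$
Since $0\le y\cdot e_n(w)\le M(y\circ w)$, we can make $\nu$ rational after decreasing $\theta'$ slightly. Use a cycle of $H$ epochs, of which $H\nu_n$ have search-time $n$.

Let $x$ be the backlog read at the start of a cycle. Lemma 2 applies to each epoch with $\xi=0$. Together with (4) and (6), it shows that the expected sum of $(y\circ x)\cdot(A(t)-D(t))$ over the cycle is at most
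$$-HL(\theta'-\theta)h(y\circ x)+HC\|x\|,$$
with $C$ independent of $L$. Lemma 1 applies for all large $L$.

*Part (b).* Suppose (4) holds for some $y$, $\nu$ and $\theta'\ge0$. Apply it to all relabelings of a flat instance and average. By transitivity and the convexity of $y\mapsto M(y\circ w)$, we obtain (4) with $y=\mathbf 1$ for that instance. Condition C1 extends it to all instances. So $y=\mathbf 1$ is optimal for every $\nu$, and in particular $\sigma_n=g_n$.

Combining this inequality with (6) gives $\max_nx\cdot d_n(x)\ge\theta'h(x)$. Hence $\theta_\infty\ge\theta^*$ on every $\rho$-persistent channel.

Now let $\theta>\theta^*$. Consider the convex cone generated by the vectors
$$\big(\theta M(w)-c_n\mathbf 1\cdot e_n(w)\big)_{n\in\mathcal N_1},\qquad w\text{ flat}.$$
If it missed the open positive orthant, separation would give a probability vector $\nu$ with $\sum_n\nu_nc_n\mathbf 1\cdot e_n(w)\ge\theta M(w)$ on flat instances. By C1 this would hold on all instances, contradicting (2).

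Thus some finitely supported law $p$ on nonzero flat instances satisfies
$$c_n\,\mathbb E_p[\mathbf 1\cdot e_n(w)]<\theta\,\mathbb E_p[M(w)]\quad\text{for all }n.$$
Averaging $p$ over the group preserves both sides, so we take $p$ invariant. For the channel of Lemma 4 with small $\eta$,
$$\mathbf 1\cdot d_n(\mathbf 1)<\theta h(\mathbf 1)\quad\text{for all }n. \tag{5}$$
This channel has $\theta_\infty<\theta$, which proves the claim about the infimum.

By symmetry, each $d_n(\mathbf 1)$ is a multiple of $\mathbf 1$, and $\Gamma$ contains $h(\mathbf 1)\mathbf 1/N$. Take $a=\theta h(\mathbf 1)\mathbf 1/N$. By (5), $a-d_n(\mathbf 1)=\epsilon_n\mathbf 1$ with every $\epsilon_n>0$.

Let $\epsilon=\min_n\epsilon_n$, take $r$ as in Lemma 6, and put $L_0=2C_0/(r\epsilon)$. For a tuning policy with $L\ge L_0$, let $n_k$ be its search-time in epoch $k$. Lemmas 6 and 5, with $Y_k=X(kL)$, $\kappa_k=L\epsilon_{n_k}$ and $\kappa=L\epsilon$, give transience. $\blacksquare$

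### Proof of Theorem 3

*Part (a).* An instance with distinct positive weights is flat. Any run of the algorithm is reproduced by a small perturbation that ranks, within each tie, the picked links first and in their order of selection. This gives C1. The two-link instance in Section IV-A gives C2.

Let $I$ be an independent set. Charge each $j\in I$ of positive weight to the picked link $i$ whose selection removed it. Then $w_j\le w_i$, and the links charged to $i$ form a member of $\mathcal S_i$. Hence
$$\sum_{j\in I}y_jw_j\le\Lambda(G,y)\sum_{i\text{ picked}}y_iw_i,$$
so $g(y)\ge1/\Lambda(G,y)$.

For the reverse inequality, let $(i,S)$ attain $\Lambda(G,y)$. The case $S=\{i\}$ is trivial. Otherwise, put weight $1+\epsilon$ on $i$, weight $1$ on $S$, and zero elsewhere. Greedy picks only $i$. Letting $\epsilon\to0$ gives $g(y)=1/\Lambda(G,y)$.

*Part (b).* We have
$$\Lambda(G,y)\le\max\Big\{1,\ \max_i\frac{\sum_{j\sim i}y_j}{y_i}\Big\},$$
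with equality if $G$ is triangle-free. By the Collatz–Wielandt formula, the infimum of the right side is $\lambda(G)\ge1$. Restricting $y$ shows that $\Lambda$ cannot increase on passing to an induced subgraph. Since $G$ contains an induced star with $d_I$ leaves, $\Lambda(G)\ge\sqrt{d_I}$. The choice $y=\mathbf 1$ gives $\Lambda(G)\le d_I$.

*Part (c).* A member of $\mathcal S_i$ other than $\{i\}$ has at most one link at each endpoint of $i$. Thus $\Lambda\le2$. A network cycle of length at least four induces a triangle-free cycle in $G$, whose spectral radius is $2$.

For a tree, put $\omega=\pi/(k+1)$. A longest path induces a path on $k$ vertices in $G$, so $\Lambda\ge2\cos\omega$.

Give the tree's edges unit length. Let $u_i\le(k-1)/2$ be the distance from the midpoint of link $i$ to the midpoint of a longest path, and take $y_i=\cos(\omega u_i)$. The other links at one endpoint of $i$ have distance at least $|u_i-1|$, and those at the other endpoint have distance $u_i+1$. The function $\cos(\omega u)$ is nonnegative and decreasing on $[0,(k+1)/2]$. So a member of $\mathcal S_i$ other than $\{i\}$ has $y$-weight at most
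$$\cos(\omega(u_i-1))+\cos(\omega(u_i+1))=2y_i\cos\omega .$$
Since $2\cos\omega\ge1$, the same bound holds for $\{i\}$. $\blacksquare$

### Proof of Theorem 4

*Part (a).* A slight increase of $w_0$ removes all ties without changing any output, which gives C1. The two-link instance gives C2.

If the hub is chosen, the leaves have total weight at most $(K/n)w_0$. If the leaves are chosen, their total weight exceeds $w_0$. Hence $g_n\ge n/K$, and the vector $y=(\sqrt{K/n},1,\dots,1)$ gives $\sigma_n\ge\sqrt{n/K}$.

Conversely, fix $y>0$ and let $j$ be a leaf with least $y_j$. The instance $(n,1,\dots,1)$ gives $g_n(y)\le ny_0/(Ky_j)$, and in particular $g_n\le n/K$. Instances supported on $\{0,j\}$, with $w_j=1$ and $w_0\uparrow1$, give $g_n(y)\le y_j/y_0$. Multiplying the two bounds gives $g_n(y)^2\le n/K$.

*Part (b).* We first choose the channel. The sequence $c_n$ is strictly decreasing, with $c_1=\rho$, $c_n\le\rho^n$ and $c_{n+1}\ge\rho c_n/2$. Let $m$ be the largest element of $\mathcal N_1$ with $c_mK\ge m$. Then $m<K$ and $\rho^m\ge1/K$, so
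$$c_m\le\frac2\rho\,c_{m+1}<\frac{2(m+1)}{\rho K}\le\theta_K .$$

Apply Lemma 4 to the single flat instance $w=(m-\frac12,1,\dots,1)$. The algorithm chooses the hub for $n<m$ and the leaves for $n\ge m$. Thus $m$ is the unique maximizer of $c_n\mathbf 1\cdot e_n(w)$, and for small $\eta$ it is the unique maximizer of $\mathbf 1\cdot d_n(\mathbf 1)$. Moreover,
$$\Gamma=\Big\{b\ge0:\ \frac{b_0}{m-1/2}+\max_{j\ge1}b_j\le q\Big\},\qquad \frac{d_m(\mathbf 1)}q\to c_m(0,1,\dots,1).$$
Fix $\eta$ and then $\epsilon>0$ small enough that $a=d_m(\mathbf 1)+\epsilon\mathbf 1\in\theta_K\Gamma$.

Next we show that DCP mostly uses $m$. Take $r$ as in Lemma 6. Decreasing it if needed, we find $\Delta_0>0$ such that $\phi(z,m)\ge\phi(z,n)+\Delta_0$ for $n\ne m$ and $\|z-\mathbf 1\|\le2r$. Let $\alpha\le\Delta_0/2$.

Consider a block of $H$ epochs that starts at $x\in\mathcal R(r,R)$, with $R$ large and DCP in any internal state. Call an epoch with search-time $n$ *typical* if its average of $x\cdot D(t)/\|x\|_2$ is within $\alpha/4$ of $\phi(x,n)$. By Lemma 6, service after the first frame of the epoch is a fixed function of the channel path. The ergodic theorem for finite chains therefore bounds the conditional probability of an atypical epoch by some $\zeta$. This bound is independent of $x$ and $H$, and tends to zero as $N_c\to\infty$.

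Suppose every epoch of the block is typical. For large $R$, every interval inside the block has a score at distance less than $\alpha/2$ from its value $\phi(x,n)$. From the second round that starts in the block, both compared intervals lie in the block. A candidate $m$ then replaces any other incumbent. Against incumbent $m$ no test succeeds, so $N_3$ reaches $L_1$ within $\log_2L_1$ rounds and stays there.

Within the block, the expected number of rounds spent waiting for candidate $m$ is at most $1/\delta$. A round has at most $1+L_1$ epochs. So the expected fraction of epochs that do not use $m$ is at most
$$f=\frac1{1+L_1}+\frac{(1+L_1)(3+1/\delta+\log_2L_1)}H+H\zeta .$$

Put $T=HN_c$. By Lemma 6, the conditional mean increment over the block differs from $T\epsilon\mathbf 1$ by at most
$$T\Big(\frac{C_0}{N_c}+f\max_n\|d_n(\mathbf 1)-d_m(\mathbf 1)\|\Big).$$
Taking $L_1$, then $H$, then $N_c$ large makes this at most $rT\epsilon/2$. Lemma 5, applied to $Y_k=X(kT)$ with $\kappa=T\epsilon$, gives transience. $\blacksquare$

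## Appendix B: Lemmas

**Lemma 1.** Suppose there are $y>0$, a block length $T$ and constants $\beta>0$ and $C$ such that, for each multiple $t_0$ of $T$ and $x=X(t_0)$,
$$\mathbb E\Big[\sum_{t=t_0}^{t_0+T-1}(y\circ x)\cdot(A(t)-D(t))\,\Big|\,\mathcal H_{t_0}\Big]\le C-\beta\|x\|.$$
Then the network is exponentially stable.

*Proof.* Let $U_k=(\sum_iy_iX_i(kT)^2)^{1/2}$. Squaring the queue recursion and using bounded increments gives
$$\mathbb E[U_{k+1}^2-U_k^2\mid\mathcal H_{kT}]\le C'-2\beta\|X(kT)\|.$$
For $U_k>0$ we have $U_{k+1}-U_k\le(U_{k+1}^2-U_k^2)/(2U_k)$. So $U_k$ has conditional drift at most $-\beta'<0$ above some level $u$, and its increments are bounded by some $B$.

For small $\gamma>0$, put $\chi=1-\gamma\beta'+\gamma^2B^2\in(0,1)$. The bound $e^z\le1+z+z^2$ for $|z|\le1$ gives
$$\mathbb E\,e^{\gamma U_{k+1}}\le\chi\,\mathbb E\,e^{\gamma U_k}+e^{\gamma(u+B)}.$$
Iterating, and using bounded increments within blocks, proves the lemma. $\blacksquare$

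**Lemma 2.** Consider an epoch of length $L$ and search-time $n$ starting at $t_0$, and let $x$ be determined by $\mathcal H_{t_0}$. Suppose that at each of its frame starts $\tau$, the output law is within total variation $\xi$ of $\mu_n(\cdot\mid x\circ s_\tau)$. Then
$$\Big\|\,\mathbb E\Big[\sum_{t=t_0}^{t_0+L-1}D(t)\,\Big|\,\mathcal H_{t_0}\Big]-Ld_n(x)\Big\|\le C_0(1+\xi L),$$
where $C_0$ depends only on the channel and $\mathcal N_1$. If the channel is $\rho$-persistent, then for every $x\ge0$,
$$x\circ d_n(x)\ge c_n\sum_s\pi(s)\,e_n(x\circ s). \tag{6}$$

*Proof.* The first frame contributes a bounded amount. Every later slot has the form $\tau+\ell$, where $\tau$ starts the preceding frame and $n\le\ell<2n$. If $\mu$ is the output law at $\tau$, then
$$\mathbb E[D(\tau+\ell)\mid\mathcal H_\tau]=\sum_I\mu(I)\sum_{s'}P^\ell(s_\tau,s')\,s'(I).$$
Replacing $\mu$ by $\mu_n(\cdot\mid x\circ s_\tau)$ costs $O(\xi)$ per slot. Replacing the conditional law of $s_\tau$ by $\pi$ then costs a bounded total, by geometric convergence. This argument makes no use of the arrival law.

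For (6), insert $\sum_{s'}P^\ell(s,s')s'\ge\rho^\ell s$ into the definition of $d_n$. $\blacksquare$

**Lemma 3.** Let the algorithm be combinatorial or continuous, and let $\theta>c_n\sigma_n$. There are at most $N$ distinct nonzero instances $w^k$, probabilities $p_k>0$ and vectors $b^k\in\operatorname{conv}\{w^k(I):I\in\mathcal I\}$ such that
$$\sum_kp_k\big(\theta b^k-c_ne_n(w^k)\big)$$
is positive on every link that has a nonzero row in some $w^k$. In the combinatorial case, the $w^k$ are flat.

*Proof.* In the combinatorial case, consider the convex cone generated by $\theta w(I)-c_ne_n(w)$, for flat $w$ and $I\in\mathcal I$. If it misses the open positive orthant, separation gives a nonzero $y\ge0$ with
$$c_n\,y\cdot e_n(w)\ge\theta M(y\circ w)$$
for all flat $w$. By C1 this holds for all $w$. If the support of $y$ were a proper set of links, C2 would give an instance with left side zero and right side positive. So $y>0$, which contradicts $\theta>c_n\sigma_n$. Hence some finite positive combination of generators is positive on all links.

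In the continuous case, fix $\theta'\in(c_n\sigma_n,\theta)$. The convex hull of the vectors $\theta'w(I)-c_ne_n(w)$, for $\|w\|=1$ and $I\in\mathcal I$, is compact. If it misses the closed positive orthant, some $y\ge0$ has strictly negative inner product with all its points. By compactness we can perturb $y$ to be positive. This gives $c_n\sigma_n\ge\theta'$, a contradiction.

Thus a finite convex combination satisfies $\sum_kp_k(\theta'w^k(I^k)-c_ne_n(w^k))\ge0$. Define $b^k$ by
$$\theta b^k=\theta'w^k(I^k)+\frac{\theta-\theta'}{|\mathcal I|}\sum_Iw^k(I).$$
The added term makes the sum positive on every link with a nonzero row.

In both cases, Carathéodory's theorem for cones expresses the same sum with at most $N$ nonzero terms. Merge terms with equal instances by averaging their $b^k$, and normalize the coefficients. $\blacksquare$

**Lemma 4.** Let $p$ be a law with positive masses $p_k$ on finitely many nonzero instances $w^k$, and let $0<\eta<1$. Define a chain on these instances and $0$ as follows. From $w^k$ it stays with probability $\rho$ and otherwise moves to $0$. From $0$ it moves to $w^k$ with probability $\eta p_k$ and stays with probability $1-\eta$.

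This is a reversible $\rho$-persistent channel, with $\pi(w^k)=qp_k$ and $q=\eta/(\eta+1-\rho)$. For every $n$,
$$\lim_{\eta\to0}\frac{d_n(\mathbf 1)}q=c_n\sum_kp_k\,e_n(w^k).$$

*Proof.* Irreducibility, aperiodicity and (1) are immediate. Detailed balance is the identity $(1-q)\eta p_k=qp_k(1-\rho)$.

In the definition of $d_n(\mathbf 1)$, terms with $s'=0$ vanish. Terms with $s=0$ vanish because the output is idle. For the remaining terms, $P^\ell(w^k,w^j)$ tends to $\rho^\ell$ if $j=k$ and to $0$ otherwise. $\blacksquare$

**Lemma 5.** Let $0<r\le1/2$ and $\kappa>0$. Let $Y_k\in\mathbb R^N$ and $\kappa_k\ge\kappa$ be adapted to a filtration $(\mathcal F_k)$, with $Y_0=R\mathbf 1$ and $\|Y_{k+1}-Y_k\|\le B$. Suppose that
$$\big\|\mathbb E[Y_{k+1}-Y_k\mid\mathcal F_k]-\kappa_k\mathbf 1\big\|\le r\kappa/2\quad\text{whenever }Y_k\in\mathcal R(r,R).$$
If $R$ is large in terms of $N,B,r,\kappa$, then with probability at least $1/2$ we have $Y_k\ge\frac12(R+\kappa k)\mathbf 1$ for all $k$.

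*Proof.* Put $v_k=R+\sum_{j<k}\kappa_j$ and $Z_k=Y_k-v_k\mathbf 1$. Let $T$ be the first $k$ with $\|Z_k\|>rv_k$. Before time $T$, the process $Y_k$ lies in $\mathcal R(r,R)$.

In the Doob decomposition of $Z_{k\wedge T}$, the predictable part has norm at most $r\kappa k/2$. The martingale part $W_k$ has increments bounded by $2B$. On $\{T=k\}$ we therefore have $\|W_k\|>r(R+\kappa k)/2$. Azuma's inequality gives
$$\mathbb P(T<\infty)\le2N\sum_{k\ge1}\exp\Big(-\frac{r^2(R+\kappa k)^2}{32B^2k}\Big).$$
Since $(R+\kappa k)^2/k\ge2R\kappa+\kappa^2k$, the right side tends to zero as $R\to\infty$. On $\{T=\infty\}$ we have $Y_k\ge(1-r)v_k\mathbf 1$ for all $k$. $\blacksquare$

**Lemma 6.** Suppose all channel states are flat. Take $r\in(0,1/4]$ such that $\mu_n(\cdot\mid z\circ s)=\mu_n(\cdot\mid s)$ for all $n$, all channel states $s$ and all $\|z-\mathbf 1\|\le2r$. Fix a tuning policy and an integer $H\ge1$.

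For large $R$, the following holds in any block of $H$ epochs that starts with backlog in $\mathcal R(r,R)$. In each epoch with search-time $n$, every output has law $\mu_n(\cdot\mid s_\tau)$, and the conditional mean backlog increment is within $C_0$ of $L(a-d_n(\mathbf 1))$.

*Proof.* Let the initial backlog be within $rv$ of $v\mathbf 1$, where $v\ge R$. Every backlog that occurs in the block, or is handed to the algorithm during it, lies within a fixed distance of the initial one. Once $rR$ exceeds that distance, all of them lie within $2rv$ of $v\mathbf 1$.

Flatness and scale invariance give the claim about outputs. Every queue stays at least $R/2$, so for large $R$ no service is wasted. Lemma 2 with $x=\mathbf 1$ and $\xi=0$ completes the proof. $\blacksquare$
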